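# The Range of the Coarsening Operator: Rigidity and Sharp Distortion Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When calibrated probabilities for $K+1$ latent classes are coarsened before entering a regression with controls, the estimated class effects converge to $\mathcal A\tau$ instead of $\tau$ (Kurbucz, 2026c). That identity leaves open which matrices $\mathcal A$ can occur. We characterize this set exactly, for every coarsening. With three or more classes, every non-affine function of the score can erase almost any effect vector, or report the classes in any order. The worst-case distortion is finite if and only if the rule is affine or takes finitely many values. Top-two renormalization produces every $K\times K$ matrix, and rounding to a grid of mesh $1/m$ can amplify effects by $m^{K-1}$. For hard labels we find all possible limits for each number $S$ of control strata. The sharp amplification factor of the argmax label lies within two of $r=\min(S,K)$. A classifier whose confidence always exceeds $1-\varepsilon$ has worst-case relative distortion $(r+1)\varepsilon$. One form of binary attenuation survives: every hard label satisfies $|\det\mathcal A|\le1$.

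**MSC2020 subject classifications:** Primary 62J20; secondary 62J05, 52A20.

## 1 Introduction

Many studies compare outcomes across groups whose membership is known only through the output of a classifier. Before the comparison is made, that output is often simplified by keeping the most likely class, keeping the two most likely classes, or rounding. Kurbucz (2026c, Theorem 7) computes the consequence. Let $p$ be a conditionally calibrated probability vector, $X$ the controls, $h$ the simplified vector and $\tau\in\mathbb R^K$ the class effects. The regression on $h$ converges to $\mathcal A_h\tau$, where

$$\mathcal A_h=D^{-1}C,\qquad D=\mathbb E[\operatorname{Cov}(h\mid X)],\qquad C=\mathbb E[\operatorname{Cov}(h,p\mid X)].\tag{1}$$

The same operator determines the bias behind the coverage loss of the reported interval.

Formula (1) evaluates the distortion for one distribution at a time. It gives no guarantee to someone choosing a rule in advance, or reading a published coefficient without the underlying scores. For the nontrivial rules in that paper's simulations and audits, the retention coefficients all lie in $(0,1)$, and the author cautions that the theory does not ensure this. We ask for the converse of the theorem: given the rule, exactly which operators and which limits are possible?

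Our first result answers this for an arbitrary coarsening (Theorem 1). A vector $\theta$ is a possible limit unless the residual $\tau^\top p-\theta^\top h$ moves in the same direction as some linear combination of $h$. From this criterion and a determinantal representation we derive a classification (Theorem 2). For $K\ge2$ and rules depending on $p$ alone,

$$\begin{aligned}\mathcal A_h\text{ is nonsingular in every design}&\iff h\text{ is affine},\\ \mathcal A_h\text{ is bounded over all designs}&\iff h\text{ is affine or finite-valued}.\end{aligned}\tag{2}$$

No continuity or monotonicity of $h$ is assumed. Both equivalences fail for two classes.

For hard labels we can also fix the number $S$ of control strata. The possible limits are then described by a covering condition on $K+1$ real intervals (Theorem 4), which yields sharp constants. With four classes, the argmax label can multiply the largest disparity by up to $1$ without controls, $5/3$ with one binary control, and $7/3$ with three or more strata. With many classes and strata it can reverse every contrast and multiply each by nearly $K$.

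The earlier theory is most complete for two classes. Attenuation from a misclassified binary regressor goes back to Aigner (1973). Kurbucz (2026a,b) computes the factor for a thresholded calibrated score, and Farahat (2026) treats binary labels with heterogeneous effects. For several classes, Dosemeci et al. (1990) give examples of trend reversal, and Weinberg et al. (1994) give a condition that prevents it. Xin et al. (2026) show that, without controls, the coefficients are mixtures of the true class effects, and they give conditions for variance shrinkage. The case $S=1$ of Theorem 4 follows from that mixture representation. Amplification for $S\ge2$ is related to the contamination that Goldsmith-Pinkham et al. (2024) identify in regressions with several treatments. Here the true effects are constant, and the coarsening itself creates the heterogeneity.

Two of our tools are adapted from weighted least squares. Rubin (1978) and Gilstein and Leamer (1983) study the coefficients obtainable by reweighting a fixed data set, and Theorem 1 is a population result of that kind. The representation of least squares as an average of exact fits is due to Jacobi; see Ben-Tal and Teboulle (1990). To our knowledge, the classification (2), the exact range for each $S\ge2$ with its constants, and the determinant bound with controls are new.

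Section 2 gives the model. Section 3 characterizes and classifies the attainable operators. Section 4 treats hard labels, and Section 5 the intervals reported from them. Section 6 works through four classes, and Section 7 discusses scope. All proofs are in the supplement.

## 2 Model and Assumptions

There are $N=K+1$ classes, and class $N$ is the reference. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, put $e_N=0$, and let $\Delta$ be the convex hull of these $N$ points. The score is $p\in\Delta$, with $p_N=1-\sum_{k\le K}p_k$. The latent class is $G$, and $g=e_G$. For a coefficient vector we set $\tau_N=0$ and measure its size by the largest disparity,

$$\|\tau\|=\max_{k\le N}\tau_k-\min_{k\le N}\tau_k.$$

This norm does not depend on the choice of reference class. Matrices carry the induced operator norm, and $|\cdot|$ is the Euclidean norm.

**Assumption 1** (Outcome model and calibration). $\mathbb E[Y\mid G,p,X]=\mu(X)+\tau^\top g$, $\mathbb E[g\mid p,X]=p$, and $\mathbb E Y^4<\infty$.

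This is the model of Kurbucz (2026c). It gives $\mathbb E[Y\mid p,X]=\mu(X)+\tau^\top p$, so the population coefficient $D^{-1}\mathbb E[\operatorname{Cov}(h,Y\mid X)]$ equals $\mathcal A_h\tau$. Every law of $(p,X)$ and every $\tau$ are compatible with it: draw $G$ from $p$ and add independent Gaussian noise to $\tau^\top g$. It therefore suffices to study laws of $(p,X)$.

Write $X=(V,Z)$, with values in standard Borel spaces, where $V$ holds any controls that the rule uses. A *coarsening* is a measurable map $h(p,V)\in\Delta$. A reference law $Q$ of $(p,V)$ specifies which scores can occur.

**Assumption 2** (Non-degeneracy). Both $\mathbb E_Q[\operatorname{Cov}(p\mid V)]$ and $\mathbb E_Q[\operatorname{Cov}(h\mid V)]$ are nonsingular.

Both assumptions are maintained throughout. A *design* is a law of $(p,V,Z)$ under which the conditional law of $(p,V)$ given $Z$ almost surely has the same null sets as $Q$. The values of $Z$ are called *strata*. The object of study is

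$$\mathcal R_h=\{\mathcal A_h:\ \text{all designs}\}.$$

The leading case is the *uniform reference*, in which $V$ is absent and $Q$ is uniform on $\Delta$. A design is then any law under which $p$ has a positive density given the controls, as in the Dirichlet simulations of Kurbucz (2026c).

### Reduction to pairs of units

Draw $p,p'$ independently given $X$, with coarsened values $h,h'$. Call $(s,d)=(p-p',\,h-h')$ a *secant*. Let $\Lambda$ be its compact support when $X=V$ and $(p,V)\sim Q$.

**Lemma 1** (Secant representation).

(a) *In every design, $2D=\mathbb E[dd^\top]$, $2C=\mathbb E[ds^\top]$, and the secant has support $\Lambda$. Both $D$ and $M=\mathbb E[\operatorname{Cov}(p\mid X)]$ are nonsingular.*

(b) *For each $(s,d)\in\Lambda$ there is a sequence of one-stratum designs along which $D\to dd^\top/4$ and $C\to ds^\top/4$.*

Given $K$ secants, let $\mathbf H$ and $\mathbf P$ have rows $d_i^\top$ and $s_i^\top$. If the secants lie in $\Lambda$ and $\mathbf H$ is nonsingular, call $\mathbf H^{-1}\mathbf P$ an *elemental matrix*.

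**Lemma 2** (Elemental representation). *Take $K$ independent secants from any law of $(p,X)$ with $D$ nonsingular. Let $\mathbb E^*$ denote expectation reweighted in proportion to $(\det\mathbf H)^2$. Then*

$$\mathcal A_h=\mathbb E^*[\mathbf H^{-1}\mathbf P],\qquad\det\mathcal A_h=\mathbb E^*[\det(\mathbf H^{-1}\mathbf P)].\tag{3}$$

*Every elemental matrix lies in the closure of $\mathcal R_h$. Hence any norm has the same supremum over $\mathcal R_h$ as over the elemental matrices.*

## 3 The Attainable Operators and their Classification

### 3.1 The exact range

**Theorem 1** (Range of the coarsening operator). *Let $h$ be any coarsening.*

(a) *A matrix $A$ belongs to $\mathcal R_h$ if and only if there is no $B\in\mathbb R^{K\times K}$ such that*

$$d^\top B(s-A^\top d)\ge0\quad\text{for all }(s,d)\in\Lambda,\tag{4}$$

*with strict inequality somewhere. In that case $K^2+1$ strata suffice.*

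(b) *Given $\tau$ and $\theta$, some design has $\mathcal A_h\tau=\theta$ if and only if there is no $b\in\mathbb R^K$ such that*

$$(b^\top d)(\tau^\top s-\theta^\top d)\ge0\quad\text{for all }(s,d)\in\Lambda,\tag{5}$$

*with strict inequality somewhere. In that case $K+1$ strata suffice.*

Inequality (5) says that $b^\top h$ and the residual $\tau^\top p-\theta^\top h$ never rank two comparable units in opposite orders. If it is strict somewhere, the two are positively correlated in every design, and the normal equations fail. The theorem says that this is the only obstruction.

### 3.2 Rigidity and boundedness

Under the uniform reference, "affine" and "finite-valued" are understood up to Lebesgue-null sets.

**Theorem 2** (Classification of coarsenings). *Let $K\ge2$ and take the uniform reference.*

(a) *If $h$ is affine, $\mathcal R_h$ consists of one nonsingular matrix.*

(b) *If $h$ is not affine, there is a closed Lebesgue-null set $E\subset\mathbb R^K$ such that, for every $\tau\notin E$, the set $\{A\tau:A\in\mathcal R_h\}$ contains a neighborhood of the origin.*

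(c) *The set $\mathcal R_h$ is bounded if and only if $h$ is affine or finite-valued.*

A neighborhood of the origin contains every ordering of the classes. By part (b), a non-affine rule can therefore report no effect, or any ranking, although calibration is exact and $\tau$ is point-identified from the uncoarsened data. Affine rules satisfying Assumption 2 are invertible, so the conclusion covers every rule that discards information.

The exceptional set cannot be dropped: $h(p)=(p_1^2,p_2,\dots,p_K)$ always recovers $\tau=e_2$. Nor can the condition $K\ge2$: for $K=1$, the rule $h(p)=(p+p^2)/2$ has $\mathcal A_h\in[2/3,2]$ in every design.

### 3.3 Truncation and rounding

*Top-$q$ renormalization* keeps the $q$ largest of the $N$ probabilities and rescales them to sum to one. An *$m$-grid rounding* is any rule that returns $y\in\Delta\cap m^{-1}\mathbb Z^K$ whenever $\max_{k\le N}|p_k-y_k|<1/(2m)$. Examples are rounding to the nearest grid point, and rounding each probability and then renormalizing.

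**Proposition 3** (Truncation and rounding). *Let $K\ge2$ and take the uniform reference.*

(a) *For top-$q$ renormalization with $2\le q\le K$, $\mathcal R_h=\mathbb R^{K\times K}$.*

(b) *Every $m$-grid rounding has $\sup_{A\in\mathcal R_h}\|A\|\ge m^{K-1}$. If it takes values in the grid and $|h(p)-p|\le c/m$, then every entry of $\mathcal A_h-I$ is at most $2cK!\,m^{K-1}$ in absolute value.*

For fixed $K$, the worst case of nearest-point rounding thus has exact order $m^{K-1}$, and it grows as the grid is refined. Since $\mathcal A_h^\top D\mathcal A_h\preceq M$, very large amplification requires $D$ to have a small eigenvalue.

## 4 Hard Labels and the Number of Strata

A *hard label* takes values in $\{e_1,\dots,e_N\}$. In this section $V$ is absent and $Q$ has a Lebesgue density. An *$S$-stratum design* is one in which $Z$ takes $S$ values. Designs with fewer strata are included, since a stratum can be split into identical copies. Put $r=\min(S,K)$.

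### 4.1 A covering criterion

Fix $\tau\ne0$. Let $l_k<u_k$ be the essential infimum and supremum under $Q$ of $\tau^\top p$ on the cell $\{h=e_k\}$, and put $w_k=u_k-l_k$. For a candidate limit $\theta$, define the open intervals

$$J_k=(l_k-\theta_k,\ u_k-\theta_k),\qquad k=1,\dots,N.$$

**Theorem 4** (Exact range with $S$ strata). *For a hard label and any $S\ge1$, the following are equivalent.*

(i) *Some $S$-stratum design has $\mathcal A_h\tau=\theta$.*

(ii) *The segment $\{t:\min_k\sup J_k\le t\le\max_k\inf J_k\}$ is empty or is covered by at most $S-1$ of the $J_k$.*

(iii) *There are numbers $\alpha_1,\dots,\alpha_S$ such that each consecutive pair lies in a common $J_k$, and every $J_k$ meets their convex hull.*

Without controls, the intervals must share a point. Each further stratum allows one more interval to serve as a link. For $S\ge K$ the condition only asks that $\bigcup_kJ_k$ be connected, because the two intervals that define the ends of the segment do not meet it. By Theorem 1(b), this last case also describes arbitrary controls.

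### 4.2 Sharp constants

**Corollary 5** (Worst-case amplification). *Let suprema run over $S$-stratum designs. In (b)–(d), take the uniform reference.*

(a) *For any hard label and classes $a\ne b$, with $\theta=\mathcal A_h\tau$,*

$$\sup(\theta_a-\theta_b)=u_a-l_b+\max_{\substack{W\subseteq\{1,\dots,N\}\setminus\{a,b\}\\|W|=r-1}}\ \sum_{k\in W}w_k.\tag{6}$$

*The supremum is not attained.*

(b) *For the argmax label,*

$$\sup\|\mathcal A_h\|=r-\min_{1\le j\le\min(r,N/2)}\left\{\frac{j-1}{N-j+1}+\frac{r-j}{j+1}\right\}\ \in\ (r-2,\,r].\tag{7}$$

(c) *For the argmax label, $S\ge K$ and $\tau_k=N-k$, every real $\lambda$ with $|\lambda|<K-\sqrt{8K}$ satisfies $\mathcal A_h\tau=\lambda\tau$ in some design.*

(d) *Let $1/2<\gamma<1$. Let $h=e_k$ if $p_k\ge\gamma$ for some $k\le K$, and $h=0$ otherwise. For $S\ge K\ge3$, $\sup\|\mathcal A_h\|=2+(K-2)(1-\gamma)$.*

Kurbucz (2026c, Section 11) notes that the operator approaches the identity for a nearly deterministic classifier. The next result gives the exact rate under a lower bound on confidence.

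**Corollary 6** (Confident classifiers). *Let $0<\varepsilon\le1/2$, let $Q$ be uniform on $\{p:\max_{k\le N}p_k>1-\varepsilon\}$, and let $h$ be the argmax label. Every $S$-stratum design satisfies*

$$\|\mathcal A_h-(1-\varepsilon)I\|<r\varepsilon.\tag{8}$$

*The real eigenvalues that occur fill exactly the interval $(1-(r+1)\varepsilon,\ 1+(r-1)\varepsilon)$, and $\sup\|\mathcal A_h-I\|=(r+1)\varepsilon$. All eigenvalues have positive real part in every such design if and only if $\varepsilon\le1/(r+1)$.*

With unrestricted controls, excluding a complete reversal of the effects therefore takes confidence $K/(K+1)$. The familiar threshold $1/2$ suffices only for two classes or in the absence of controls.

*Remark 1* (Retention coefficients). Kurbucz (2026c, Corollary 9) summarizes the operator by $v_j^\top\mathcal A_hv_j$, where the $v_j$ are unit eigenvectors of $M$. Every real eigenvalue in Corollaries 5 and 6 occurs as such a coefficient in that paper's model. Give a design with score covariance $M_0$ weight $\eta$, and add a stratum in which $p$ is uniform on a small ellipsoid inside one cell. The label is constant there, so $\mathcal A_h$ is unchanged. For any $M_*\succ0$ and $\eta\ll c\ll1$, the ellipsoid can have covariance $(cM_*-\eta M_0)/(1-\eta)$, which makes $M=cM_*$. Any real eigenvector of $\mathcal A_h$ can thus be made the weakest, or the strongest, direction of $M$.

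## 5 Hard Labels and the Reported Interval

Individual contrasts can grow under hard-labeling, but volume cannot.

**Proposition 7** (Volume contraction). *For any hard label $h(p,X)$ and any law of $(p,X)$ with $D$ nonsingular, $|\det\mathcal A_h|\le1$. The inequality is strict if all $N$ class probabilities are almost surely positive.*

For $K=1$ this is the classical attenuation bound. The constant is best possible, by Corollary 6 with $\varepsilon\to0$. In the strict case $\mathcal A_h\ne I$, so no hard label meets the condition for zero distortion in Kurbucz (2026c, Corollary 8).

For the next statement, suppose that the coarsened estimator $\hat\tau_h$ is consistent for $\mathcal A_h\tau$, that its standard errors tend to zero in probability, and that its Wald intervals have asymptotic level $1-\alpha$ for contrasts of $\mathcal A_h\tau$. These are the properties used in Kurbucz (2026c, Proposition 10).

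**Corollary 8** (Coverage loss and its repair).

(a) *In the strict case of Proposition 7, for Lebesgue-almost every $(v,\tau)$, the coverage of the Wald interval for $v^\top\tau$ tends to zero.*

(b) *In the setting of Corollary 6, put $\kappa=(r+1)\varepsilon$. If $\kappa<1$, then $\theta=\mathcal A_h\tau$ satisfies*

$$\|\tau-\theta\|\le\frac{\kappa}{1-\kappa}\|\theta\|,\tag{9}$$

*and the constant is best possible. Widening the Wald interval for $\tau_a-\tau_b$ by $\kappa\|\hat\tau_h\|/(1-\kappa)$ on each side gives asymptotic coverage at least $1-\alpha$ in each design.*

(c) *If instead $\kappa>1$, then for every $\theta$ the set of $\tau$ with $\mathcal A_h\tau=\theta$ in some $S$-stratum design is unbounded.*

The interval in (b) uses only the published regression output, the number of strata and the confidence bound.

## 6 A Four-Class Illustration

Table 1 evaluates the five rules compared in Experiment E11 of Kurbucz (2026c). The argmax label has the lowest coverage in that experiment, yet it has the smallest worst-case amplification of the four nontrivial rules.

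**Table 1.** Four classes, uniform reference, unrestricted controls.

| Rule | Coverage reported in E11 | Worst-case amplification | Result used |
|---|---|---|---|
| Identity | 0.952 | $1$ | Equation (1) |
| Rounding to a $0.20$ grid | 0.910 | finite, at least $25$ | Theorem 2(c), Proposition 3(b) |
| Top-two renormalization | 0.675 | $\infty$ | Proposition 3(a) |
| Threshold $0.60$ | 0.533 | $12/5$ | Corollary 5(d) |
| Argmax | 0.010 | $7/3$ | Corollary 5(b) |

Reversal can be checked by hand with discrete scores. Let $\tau=(3,2,1)^\top$ and take three equally likely strata. In stratum $z$, let the score be $0.7e_z+0.3e_4$ or $0.7e_{z+1}+0.3e_1$ with equal probability. Every argmax label is correct with probability $0.7$. Within stratum $z$, the mean outcome for label $z$ minus that for label $z+1$ is $0.7-0.9=-0.2$. The regression fits these three differences exactly, so $\mathcal A_h\tau=-0.2\,\tau$.

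## 7 Discussion

Attenuation in a particular simulation or audit reflects the distribution used there. With three or more classes, no non-affine function of the score guarantees the correct ranking in all designs. Guarantees return when the scores are restricted, and Corollary 6 shows how the required confidence rises with the number of classes and strata.

### Scope and limitations

The results concern population coefficients and worst cases. They do not say how often extreme designs arise in practice, and an analyst who holds the scores can avoid the distortion by regressing on them. Theorem 1 and Proposition 7 allow the rule to depend on the controls, whereas Theorems 2 and 4 concern functions of the score alone. By (3), the suprema of norms for unrestricted controls also bound every law with nonsingular $D$ whose secants lie in $\Lambda$. This includes argmax labels of discrete scores. The non-real eigenvalues are bounded by (7) and (8), but we have not determined their exact region.

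---

# Supplement

For a law $P$ of $(p,V)$, write $D(P)$ and $C(P)$ for the matrices in (1) with $X=V$. Write $P\approx Q$ when the two laws have the same null sets. In a design, $D$ and $C$ are the averages of $D(P)$ and $C(P)$ over the stratum laws.

Under the uniform reference, $\Gamma$ denotes the support of $(p,h(p))$. It is compact, it projects onto $\Delta$ in the first coordinate, and it contains $(p,h(p))$ for almost every $p$. Moreover $\Lambda=\Gamma-\Gamma$.

## S1 Proof of Lemma 1 (secant representation)

(a) Conditional independence gives $\mathbb E[ds^\top\mid X]=2\operatorname{Cov}(h,p\mid X)$, and likewise for $dd^\top$ and $ss^\top$. Suppose $P$ has density $f>0$ with respect to $Q$. The law of $(p,p',V)$ under $P$ then has the positive density $f(p,V)f(p',V)/\mathbb E_Q[f\mid V]$ with respect to its law under $Q$. Averaging over strata preserves equivalence, so the secant has support $\Lambda$.

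The matrix $D$ is nonsingular exactly when the $d$-components of $\Lambda$ span $\mathbb R^K$. This holds by Assumption 2. The same argument applies to $M$ and the $s$-components.

(b) Put $\xi=(p,h)$. By compactness, $(s,d)=\xi_1-\xi_2$ for some $(\xi_1,\xi_2)$ in the support of $(\xi,\xi')$ under $Q$. For $\eta>0$ let $q_i(V)=Q(|\xi-\xi_i|<\eta\mid V)$. Then $\mathbb E_Q[q_1q_2]>0$.

Define $P^0\ll Q$ as follows. Draw $V$ from $Q$ conditioned on $q_1q_2>0$. Choose $i\in\{1,2\}$ by a fair coin, and draw $p$ from $Q$ given $V$ and $|\xi-\xi_i|<\eta$. The four outcomes of two coins place the secant within $2\eta$ of $(s,d)$, $-(s,d)$, $0$ and $0$. Hence

$$D(P^0)=dd^\top/4+O(\eta),\qquad C(P^0)=ds^\top/4+O(\eta).$$

The law $P^\eta=(1-\eta)P^0+\eta Q$ is equivalent to $Q$. For $|f|\le1$,

$$\mathbb E_P\operatorname{Var}_P(f\mid V)=\inf_{|\phi|\le1}\mathbb E_P(f-\phi(V))^2,$$

and this changes by at most $4\eta$ between $P^0$ and $P^\eta$. By polarization, $D$ and $C$ change by $O(\eta)$. Let $\eta\to0$. $\square$

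## S2 Proof of Lemma 2 (elemental representation)

Let $(d_i,x_i)$, $i\le K$, be independent copies of a bounded pair $(d,x)$, and let $\mathbf X$ have rows $x_i^\top$. Expanding both determinants gives

$$\mathbb E[\det\mathbf H\det\mathbf X]=\sum_{\sigma,\pi}\operatorname{sgn}(\sigma)\operatorname{sgn}(\pi)\prod_i\big(\mathbb E[dx^\top]\big)_{\sigma(i),\pi(i)}=K!\det\mathbb E[dx^\top].$$

Dividing the case $x=s$ by the case $x=d$ gives the second identity in (3).

Now let $x$ be $d$ with its $j$th coordinate replaced by the $k$th coordinate of $s$, and divide by the case $x=d$ again. By Cramer's rule, the right side becomes $(D^{-1}C)_{jk}$ and the left side becomes $\mathbb E^*[(\mathbf H^{-1}\mathbf P)_{jk}]$. This is the first identity.

Given an elemental matrix, mix with equal weights $K$ strata that approximate its secants as in Lemma 1(b). Then $D\to\mathbf H^\top\mathbf H/(4K)$ and $C\to\mathbf H^\top\mathbf P/(4K)$, so $\mathcal A_h\to\mathbf H^{-1}\mathbf P$. The claim about norms follows from this and from Jensen's inequality in (3). $\square$

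## S3 Proof of Theorem 1 (range of the coarsening operator)

Take $(T,\Theta)=(I,A)$ for part (a) and $(T,\Theta)=(\tau,\theta)$ for part (b). Put $\Psi(s,d)=d(s^\top T-d^\top\Theta)$. With the trace inner product, (4) and (5) both read $\langle B,\Psi\rangle\ge0$ on $\Lambda$, where $B=b$ in part (b). By Lemma 1(a),

$$\mathcal A_hT=\Theta\iff CT-D\Theta=0\iff\mathbb E\Psi=0.$$

Suppose $\langle B,\Psi\rangle$ is nonnegative on $\Lambda$ and positive somewhere. It is continuous, and $\Lambda$ is the support of the secant in every design. Hence $\mathbb E\langle B,\Psi\rangle>0$ in every design, and $\Theta$ is not attained.

Conversely, let $\mathcal C$ be the convex hull of $\{C(P)T-D(P)\Theta:P\approx Q\}$. If $0\in\mathcal C$, Carathéodory's theorem writes $0$ as a convex combination of at most $K^2+1$ such points in case (a), and $K+1$ in case (b). Using the corresponding laws as strata attains $\Theta$.

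Suppose $0\notin\mathcal C$. Two nonempty finite-dimensional convex sets with disjoint relative interiors can be properly separated (Rockafellar, 1970, Theorem 11.3). So some $\langle B,\cdot\rangle$ is nonnegative on $\mathcal C$ and positive somewhere on $\mathcal C$. Lemma 1(b) gives $\langle B,\Psi\rangle\ge0$ on $\Lambda$. This function cannot vanish on all of $\Lambda$, since then $\langle B,\cdot\rangle$ would vanish on $\mathcal C$. Thus the absence of such a $B$ forces $0\in\mathcal C$. $\square$

## S4 Proof of Theorem 2 (classification of coarsenings)

**Part (a).** If $h=Bp+c$, then $B$ is nonsingular by Assumption 2, and $\mathcal A_h=(BMB^\top)^{-1}BM=(B^\top)^{-1}$.

**Part (b).** Define

$$E=\{\tau:\text{ some unit vector }b\text{ has }(b^\top d)(\tau^\top s)\ge0\text{ on }\Lambda\}.$$

By compactness of the sphere, the set of pairs $(\tau,\theta)$ for which some unit vector satisfies (5) is closed. Hence $E$ is closed. Also, if $\tau\notin E$, no nonzero $b$ satisfies (5) for $\theta$ near zero, and Theorem 1(b) makes all such $\theta$ attainable. It remains to show that $h$ is affine whenever $E$ has positive measure.

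*Step 1: ridge functions.* Let $0\ne\tau\in E$, with associated vector $b$. For $t>\min_{p\in\Delta}\tau^\top p$ put

$$\phi(t)=\sup\{b^\top y:(p,y)\in\Gamma,\ \tau^\top p<t\}.$$

This function is bounded and nondecreasing. If $(p,y)\in\Gamma$ and $\tau^\top p=t$, the definition of $E$ gives $\phi(t)\le b^\top y\le\phi(t+)$. Since $\phi$ has countably many jumps, $b^\top h(p)=\phi(\tau^\top p)$ almost everywhere.

*Step 2: a space of matrices.* For smooth $\psi$ with compact support in the interior of $\Delta$, put

$$F_\psi=\int\nabla\psi(p)\,h(p)^\top dp.$$

These matrices form a linear space $\mathcal F$. If $\mathcal Fb=\{0\}$, then $b^\top h$ has zero distributional gradient and is almost everywhere constant. Assumption 2 then forces $b=0$.

For $\tau$ and $b$ as in Step 1, and any $w\perp\tau$, integration along lines parallel to $w$ gives $w^\top F_\psi b=0$. Therefore $\mathcal Fb=\mathbb R\tau$.

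Let $F_1,\dots,F_\ell$ be a basis of $\mathcal F$, and put $\mathcal W=\{b:\dim\mathcal Fb\le1\}$. This set is closed under scalar multiplication. It is the common zero set of the $2\times2$ minors of $[F_1b,\dots,F_\ell b]$, which are polynomials in $b$. So either $\mathcal W$ is null or $\mathcal W=\mathbb R^K$. Whenever $\mathcal Fb=\mathbb R\tau$ with $\tau\ne0$, some $F_ib$ is a nonzero multiple of $\tau$. Hence

$$E\subseteq\bigcup_{i\le\ell}F_i\mathcal W.$$

*Step 3: affinity.* If $E$ has positive measure, some $F_i\mathcal W$ is not null. Then $F_i$ is nonsingular and $\mathcal W=\mathbb R^K$. For each $F\in\mathcal F$, every nonzero vector is now an eigenvector of $F_i^{-1}F$, so $F$ is a multiple of $F_i$.

Put $f=(F_i^{-1})^\top h$. Then $\int\nabla\psi\,f^\top=F_\psi F_i^{-1}$ is a multiple of $I$ for every $\psi$. In the sense of distributions,

$$\partial_jf_k=0\quad\text{and}\quad\partial_jf_j=\partial_kf_k\qquad(j\ne k).$$

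Every second derivative of $f_k$ that involves an index other than $k$ vanishes. Since $K\ge2$, we may choose $j\ne k$, and then $\partial_k^2f_k=\partial_k\partial_jf_j=\partial_j\partial_kf_j=0$ as well. Thus $f$, and hence $h$, is affine almost everywhere.

**Part (c).** The affine case follows from (a). If $h$ is finite-valued, only finitely many nonsingular matrices $\mathbf H$ occur. Since $\mathbf P$ is bounded, Lemma 2 shows that $\mathcal R_h$ is bounded.

Conversely, suppose $\mathcal R_h$ is bounded by $L\ge1$ in the Euclidean operator norm. By Lemma 2, so is every elemental matrix $A$, and such a matrix satisfies $A^\top d_i=s_i$. Secants with linearly independent $d$-components can be completed to $K$ such secants, by Assumption 2. Hence, for secants in $\Lambda$ and $c\in\mathbb R$,

$$|s|\le L|d|\quad\text{if }d\ne0,\tag{S.1}$$

$$|s-cs'|\le L|d-cd'|\quad\text{if }d,d'\text{ are linearly independent}.\tag{S.2}$$

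Let $\mathcal Y$ be the projection of $\Gamma$ on its second coordinate. If $\mathcal Y$ is finite, $h$ is finite-valued. Assume it is infinite. We show that $h$ is affine.

*Step 1: $h$ is invertible.* Let $\mathcal Y_0$ consist of the $y_0$ for which $\Gamma$ contains two distinct points $(p_0,y_0)$ and $(p_0',y_0)$. Fix such a $y_0$. Take $(p,y),(p',y')\in\Gamma$ with $y_0,y,y'$ not collinear. Apply (S.2) with $c=1$ to $(p-p_0,y-y_0)$ and $(p'-p_0',y'-y_0)$, and again with $p_0$ and $p_0'$ exchanged. This gives

$$|p-p'\pm(p_0-p_0')|\le L|y-y'|$$

for both signs, so $|p_0-p_0'|\le L|y-y'|$. Any two points of $\mathcal Y$ closer than $\delta(y_0)=|p_0-p_0'|/L$ are therefore collinear with $y_0$.

If $\mathcal Y_0$ is nonempty, this has two consequences. First, $\mathcal Y$ splits into finitely many sets of diameter less than $\delta(y_0)$, so it lies in finitely many lines through $y_0$. Second, $\mathcal Y_0$ lies in a single line. Indeed, the infinite bounded set $\mathcal Y$ contains distinct points that are arbitrarily close, and any three points of $\mathcal Y_0$ lie on the line through a sufficiently close pair.

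For $y\in\mathcal Y\setminus\mathcal Y_0$, let $f(y)$ be the unique $p$ with $(p,y)\in\Gamma$. By (S.1), $f$ is Lipschitz. Its domain lies in finitely many lines and $K\ge2$, so its image is null. Hence $h(p)\in\mathcal Y_0$ for almost every $p$. Then $h$ takes values in a line, contrary to Assumption 2. So $\mathcal Y_0$ is empty.

*Step 2: the inverse is affine.* Now $f$ is Lipschitz on the compact set $\mathcal Y$ and maps it onto $\Delta$. Thus $\mathcal Y$ has positive measure. We use three standard facts (Evans and Gariepy, 1992): a Lipschitz map extends to a Lipschitz map on $\mathbb R^K$; such a map is differentiable almost everywhere; and almost every point of a measurable set has Lebesgue density one. Choose a density point $y_*\in\mathcal Y$ at which the extension of $f$ has a derivative $B$.

Take distinct $y,y'\in\mathcal Y$ and put $d=y-y'$. For each $\eta>0$ and all small $t>0$, the ball of radius $\eta t$ about $y_*+td$ meets $\mathcal Y$ in positive measure. So there are $t_j\downarrow0$ and points $y_j\in\mathcal Y$ off the line $y_*+\mathbb Rd$ with $(y_j-y_*)/t_j\to d$. By (S.2),

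$$\left|f(y)-f(y')-\frac{f(y_j)-f(y_*)}{t_j}\right|\le L\left|d-\frac{y_j-y_*}{t_j}\right|\longrightarrow0.$$

Hence $f(y)-f(y')=B(y-y')$ throughout $\mathcal Y$. The matrix $B$ is nonsingular because $f(\mathcal Y)=\Delta$. Since $f(h(p))=p$ almost everywhere, $h$ is affine. $\square$

## S5 Proof of Proposition 3 (truncation and rounding)

For both kinds of rule, every vertex of $\Delta$ lies in the support of $h$, so Assumption 2 holds.

(a) Fix $A$ and suppose $B$ satisfies (4). By Theorem 1(a), it suffices to show that $B=0$.

Let $U$ be a set of $q$ classes and let $j\notin U$. Let $y$ lie in the relative interior of the face spanned by $\{e_i:i\in U\}$. For small $t\ge0$, the rule is continuous at $y+t(e_j-y)$ and equals $y$ there, so $(y+t(e_j-y),y)\in\Gamma$. If $w$ is parallel to the face and $|\eta|$ is small, then also $(y-\eta w,y-\eta w)\in\Gamma$.

The resulting secant has $d=\eta w$ and $s=t(e_j-y)+\eta w$. For fixed small $t>0$, (4) becomes

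$$\eta t\,w^\top B(e_j-y)+O(\eta^2)\ge0.$$

Both signs of $\eta$ are allowed, so $w^\top B(e_j-y)=0$. Letting $y\to e_i$ gives $w^\top B(e_j-e_i)=0$ for all $i\in U$ and $j\notin U$. These differences span $\mathbb R^K$, so $w^\top B=0$. Since $q\ge2$, each $e_k-e_N=e_k$ is parallel to some such face. Hence $B=0$.

(b) The set $\Gamma$ contains $(y,y)$ for each grid point $y$. Being closed, it also contains $(e_1/(2m),0)$ and $(e_1/(2m),e_1/m)$. So $\Lambda$ contains the secants

$$(s_1,d_1)=(0,e_1/m),\qquad s_k=d_k=e_k/m-e_{k-1}\quad(2\le k\le K).$$

Their elemental matrix maps $\tau=e_1$ to the solution $\theta$ of $d_k^\top\theta=s_k^\top e_1$, $k\le K$. This solution is $\theta=(0,-m,-m^2,\dots,-m^{K-1})^\top$. As $\|e_1\|=1$, Lemma 2 gives the lower bound.

For the upper bound, $m\mathbf H$ is a nonsingular integer matrix with entries at most $m$ in absolute value. By the cofactor formula, the entries of its inverse are bounded by $(K-1)!\,m^{K-1}$. The entries of $m(\mathbf P-\mathbf H)$ are bounded by $2c$. Apply (3) to

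$$\mathbf H^{-1}\mathbf P-I=(m\mathbf H)^{-1}\,m(\mathbf P-\mathbf H).\qquad\square$$

## S6 Proof of Theorem 4 (exact range with $S$ strata)

For an $S$-stratum design put

$$\pi_{zk}=\mathbb P(Z=z,h=e_k),\qquad x_{zk}=\mathbb E[\tau^\top p\mid Z=z,h=e_k]-\theta_k.$$

Then $\pi_{zk}>0$ and $x_{zk}\in J_k$. Conversely, every such pair of arrays with $\sum\pi_{zk}=1$ comes from a design. To see this, tilt $Q(\cdot\mid h=e_k)$ by $\exp(t\,\tau^\top p)$. As $t$ runs over $\mathbb R$, the mean of $\tau^\top p$ runs over $(l_k,u_k)$.

The equation $C\tau=D\theta$ says that $\tau^\top p-\theta^\top h$, centered within strata, is orthogonal to each label indicator. Equivalently, there are $\alpha_1,\dots,\alpha_S$ such that $f_{zk}=\pi_{zk}(x_{zk}-\alpha_z)$ satisfies

$$\sum_{k\le N}f_{zk}=0\ \text{ for every }z,\qquad\sum_{z\le S}f_{zk}=0\ \text{ for every }k\le N.\tag{S.3}$$

**(i) implies (iii).** Order the strata so that $\alpha_1\le\dots\le\alpha_S$. The $k$th column equation equates a weighted mean of points of $J_k$ with a weighted mean of the $\alpha_z$. So $J_k$ meets $[\alpha_1,\alpha_S]$.

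Suppose no interval contains both $\alpha_j$ and $\alpha_{j+1}$. Call $k$ *low* if $\sup J_k\le\alpha_{j+1}$, and *high* otherwise. A high class must have $\inf J_k\ge\alpha_j$. Thus $f_{zk}<0$ when $k$ is low and $z>j$, and $f_{zk}>0$ when $k$ is high and $z\le j$. Sum the row equations over $z\le j$ and subtract the column equations of the low classes:

$$0=\sum_{z\le j,\ k\text{ high}}f_{zk}-\sum_{z>j,\ k\text{ low}}f_{zk}.$$

At least one of the two sums is nonempty, so the right side is positive. This is a contradiction.

**(iii) implies (i).** Form a directed graph whose vertices are the strata and the classes. Include $z\to k$ if $\alpha_z<\sup J_k$, and $k\to z$ if $\alpha_z>\inf J_k$. Each pair $(z,k)$ carries at least one arc.

Consecutive strata are joined in both directions through their common interval. Each class receives an arc from a stratum with the smallest $\alpha_z$, and sends one to a stratum with the largest. The graph is therefore strongly connected, and every arc lies on a directed cycle. Adding one unit cycle flow for each arc gives a circulation that is positive on all arcs. Let $f_{zk}$ be its net flow from $z$ to $k$. Flow conservation is (S.3).

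We can choose $x_{zk}\in J_k$ so that $x_{zk}-\alpha_z$ has the same sign as $f_{zk}$, zero included:

- If both arcs are present, then $\alpha_z\in J_k$ and every sign is available.
- If only $z\to k$ is present, then $f_{zk}>0$ and $J_k$ lies above $\alpha_z$.
- If only $k\to z$ is present, then $f_{zk}<0$ and $J_k$ lies below $\alpha_z$.

Set $\pi_{zk}=f_{zk}/(x_{zk}-\alpha_z)$, or $\pi_{zk}=1$ when both vanish. Rescaling these positive numbers to sum to one preserves (S.3) and gives the design.

**(iii) implies (ii).** Write $\beta_-=\min_k\sup J_k$ and $\beta_+=\max_k\inf J_k$. Since each open interval $J_k$ meets the hull of the $\alpha_z$, we have $\min_z\alpha_z<\beta_-$ and $\beta_+<\max_z\alpha_z$. For $S=1$ the segment is therefore empty. For $S\ge2$ it lies in the hull, which is covered by the $S-1$ linking intervals.

**(ii) implies (iii).** If $\beta_+<\beta_-$, take all $\alpha_z$ equal to a point between them. Otherwise take a minimal subcover $J_{k_1},\dots,J_{k_j}$ with $j\le S-1$, ordered from left to right. Then $\beta_-\in J_{k_1}$, $\beta_+\in J_{k_j}$, and consecutive intervals overlap. Choose $\alpha_1\in J_{k_1}$ below $\beta_-$, choose $\alpha_{i+1}\in J_{k_i}\cap J_{k_{i+1}}$ for $i<j$, and choose $\alpha_{j+1}\in J_{k_j}$ above $\beta_+$. Repeat the last point until there are $S$. Every $J_k$ has $\sup J_k>\alpha_1$ and $\inf J_k<\alpha_{j+1}$, so it meets the hull. $\square$

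## S7 Proof of Corollary 5 (worst-case amplification)

Whenever we verify condition (iii) with fewer than $S$ points, the last point is repeated.

(a) We have $\theta_a-\theta_b-(u_a-l_b)=\inf J_b-\sup J_a$. If this is negative, the strict upper bound holds. Otherwise $[\sup J_a,\inf J_b]$ lies in the segment of (ii) and meets neither $J_a$ nor $J_b$. It is then covered by at most $r-1$ of the other open intervals, so its length is strictly less than their total length.

For sharpness, choose the $\theta_k$ so that $J_a$, the $r-1$ longest other intervals, and $J_b$ run from left to right, each overlapping the next by a small $\eta>0$. Pick $\alpha_1,\dots,\alpha_r$ in the overlaps, and translate each remaining interval to contain $\alpha_1$. A common translation makes $\theta_N=0$. Condition (iii) holds, and $\theta_a-\theta_b$ equals the right side of (6) minus $r\eta$.

(b) Up to a common constant, any $(\tau_1,\dots,\tau_N)$ with $\|\tau\|=1$ is a convex combination of the indicators of its proper nonempty upper level sets. A common constant does not affect (6). By convexity of the norm, it suffices to maximize (6) with $\tau^\top p$ replaced by $p(U)=\sum_{k\in U}p_k$, where $|U|=j\in\{1,\dots,K\}$. Put $t=N-j$.

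On the cell of a class $k\in U$ we have $1-p(U)\le tp_k\le t\,p(U)$. Equality holds at the uniform distribution on $\{k\}\cup U^c$, which lies in the closure of the interior of the cell. Applying the same argument to $U^c$ gives

$$(l_k,u_k)=\Big(\frac1{t+1},\,1\Big)\ \text{ for }k\in U,\qquad(l_k,u_k)=\Big(0,\,\frac j{j+1}\Big)\ \text{ for }k\notin U.$$

We may take $a\in U$ and $b\notin U$. Indeed, if $W\cup\{a,b\}\subseteq U$, replacing $b$ by a class outside $U$ increases the objective. If $W\cup\{a,b\}\subseteq U^c$, replacing $a$ by a class in $U$ does so. In the remaining case the objective is $\sum_{k\in W\cup\{a,b\}}w_k+l_a-u_b$, which for a given set $W\cup\{a,b\}$ is largest when $a\in U$ and $b\notin U$.

Thus $u_a-l_b=1$. The other classes offer $j-1$ lengths $t/(t+1)$ and $t-1$ lengths $j/(j+1)$. By symmetry assume $j\le t$, so that the first kind is at least as long. For $j\ge r$ the value is $1+(r-1)t/(t+1)$, which is largest at $j=r$. For $j\le r$ it is

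$$1+\frac{(j-1)t}{t+1}+\frac{(r-j)j}{j+1}=r-\frac{j-1}{N-j+1}-\frac{r-j}{j+1}.$$

This proves the formula in (7). At $j=\min(r,\lfloor N/2\rfloor)$ both subtracted fractions are less than one, so the value exceeds $r-2$.

(c) Let $j=\lfloor\sqrt{2K}\rfloor$. The uniform distribution on $\{k\}\cup\{1,\dots,j\}$ lies in the closure of cell $k$. Evaluating $\tau^\top p$ there gives

$$u_k\ge K-\frac K{j+1}-\frac j2\ge K-\sqrt{2K}.$$

By symmetry $l_k\le\sqrt{2K}$. All the intervals $(l_k,u_k)$ thus contain a common open interval of length $K-\sqrt{8K}$. For $\theta=\lambda\tau$, the shifts of consecutive intervals differ by $|\lambda|$, so we can choose $\alpha_k\in J_k\cap J_{k+1}$ for $k\le K$. These points satisfy (iii).

(d) As in (b), it suffices to consider $p(U)$. Passing to the complement only changes the sign of $\tau$, so assume $N\notin U$. For $k\le K$, the interval $(l_k,u_k)$ is $(\gamma,1)$ if $k\in U$ and $(0,1-\gamma)$ otherwise. For the reference class it is $(0,\gamma)$ if $|U|=1$ and $(0,1)$ if $|U|\ge2$. Since $r=K$, the right side of (6) is

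$$\sum_{k\le N}w_k+l_a-u_b\le K(1-\gamma)+1+\gamma-(1-\gamma)=2+(K-2)(1-\gamma).$$

Equality holds for $U=\{1,2\}$, $a=1$ and $b=3$. $\square$

## S8 Proof of Corollary 6 (confident classifiers)

Up to a null set, cell $k$ is $(1-\varepsilon)e_k+\varepsilon\Delta$. Hence

$$l_k=(1-\varepsilon)\tau_k+\varepsilon\min_j\tau_j,\qquad u_k=(1-\varepsilon)\tau_k+\varepsilon\max_j\tau_j.$$

Corollary 5(a) gives $\theta_a-\theta_b<(1-\varepsilon)(\tau_a-\tau_b)+r\varepsilon\|\tau\|$ for all $a\ne b$ and $\tau\ne0$. Compactness of the unit sphere yields (8). The spectral radius is at most any operator norm, so every eigenvalue satisfies $|\lambda-(1-\varepsilon)|<r\varepsilon$. The triangle inequality gives $\|\mathcal A_h-I\|<(r+1)\varepsilon$.

Choose $\tau^\circ$ whose $N$ coordinates take exactly the values $0,1,\dots,r$. Let $\theta=(1-\varepsilon+c)\tau^\circ$ with $|c|<r\varepsilon$. Then $J_k=(0,r\varepsilon)-c\tau_k^\circ$. The intervals for consecutive values overlap, and one point from each of the $r$ overlaps satisfies (iii). So $1-\varepsilon+c$ is an eigenvalue in some $S$-stratum design. Letting $c\downarrow-r\varepsilon$ gives the supremum of $\|\mathcal A_h-I\|$. It also gives a negative eigenvalue when $\varepsilon>1/(r+1)$. $\square$

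## S9 Proof of Proposition 7 (volume contraction)

A $K\times K$ matrix whose rows have the form $(e_i-e_j)^\top$ has determinant $0$ or $\pm1$. To see this, regard the rows as edges on the $N$ classes. If they contain a loop or a cycle, they are linearly dependent. Otherwise they form a spanning tree, and each $e_k=e_k-e_N$ is a signed sum of the rows along a path. The matrix and its inverse are then both integral.

This applies to $\mathbf H$. Given the $2K$ scores in $\mathbf P$, draw vertices $g_i$ and $g_i'$ independently with means $p_i$ and $p_i'$. Let $\mathbf G$ have rows $(g_i-g_i')^\top$. By multilinearity, $\det\mathbf P$ is the conditional mean of $\det\mathbf G\in\{0,\pm1\}$, so $|\det\mathbf P|\le1$. If all class probabilities are positive, then $g_1=g_1'$ with positive conditional probability, and $|\det\mathbf P|<1$.

Under $\mathbb E^*$ we have $|\det\mathbf H|=1$. The second identity in (3) now gives $|\det\mathcal A_h|\le\mathbb E^*|\det\mathbf P|$, which proves both claims. $\square$

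## S10 Proof of Corollary 8 (coverage loss and its repair)

(a) Since $\mathcal A_h\ne I$, the polynomial $v^\top(\mathcal A_h-I)\tau$ is nonzero for almost every $(v,\tau)$. For such a pair, both endpoints of the interval converge in probability to $v^\top\mathcal A_h\tau\ne v^\top\tau$.

(b) For $\tau\ne0$, (8) gives $\|\tau-\theta\|<\kappa\|\tau\|\le\kappa\|\theta\|+\kappa\|\tau-\theta\|$. This is (9) with strict inequality. For $\tau=0$ both sides of (9) vanish. The designs of Section S8 with $\theta=\lambda\tau^\circ$ and $\lambda\downarrow1-\kappa$ show that the constant is best possible.

If $\tau\ne0$, strictness and consistency imply that the widened interval covers with probability tending to one. If $\tau=0$, then $\theta=0$ and the original interval already has asymptotic level $1-\alpha$.

(c) When $\kappa>1$, the value $c=-(1-\varepsilon)$ is allowed in Section S8. Condition (iii) therefore holds for $\tau^\circ$ with limit $0$. The intervals are open, so the same points satisfy (iii) for every limit near $0$. Given $\theta$, for each sufficiently large $|t|$ some $S$-stratum design thus has $\mathcal A_h\tau^\circ=\theta/t$. In that design $\mathcal A_h(t\tau^\circ)=\theta$. $\square$
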